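# Collective oscillations of quadratic integrate-and-fire neurons with instantaneous excitation: on the exceptional role of Lorentzian distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest next-generation neural mass model describes infinitely many quadratic integrate-and-fire (QIF) neurons with instantaneous synapses and Lorentzian distributed inputs. It cannot oscillate, and the same has been expected for Gaussian and other unimodal inputs. Here, we prove that the absence of oscillations characterizes the Lorentzian. We consider symmetric, positive and smooth input densities whose $k$th derivatives are $O(|\xi|^{-p-k})$ for some $p>3/2$. For every such density other than a Lorentzian, the mean-field equation has nonconstant periodic solutions. They occur for weak heterogeneity and excitatory coupling, near a resonance at which the neurons fire twice per population cycle. The mechanism is governed by an explicit effective width, which is constant only for Lorentzians. For light-tailed analytic densities, each nondegenerate local maximum of this width yields, near the same resonance, a limit cycle that is exponentially stable within the Ott–Antonsen manifold. This covers the Gaussian, the $q$-Gaussian and rational distributions of every integer index $n\ge2$, and unimodal densities arbitrarily close to a Lorentzian.

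## 1. Introduction

Which ingredients does a population of spiking neurons need in order to generate a rhythm? Exact mean-field reductions [9, 10, 11] have made this question tractable for quadratic integrate-and-fire (QIF) neurons. With Lorentzian distributed inputs and instantaneous synapses, the population obeys the two firing rate equations of Montbrió, Pazó and Roxin [10], which have no periodic orbits. Oscillations appear once one adds, for example, synaptic kinetics [4], delays [12] or gap junctions [13].

The Lorentzian is chosen for convenience, so it matters whether such conclusions depend on it. Simulations with Gaussian and uniform inputs showed very similar behavior [10], and reductions for other distributions are now available [5, 6, 16]. Lafuerza, Colet and Toral [7] found that Lorentzian diversity hides a transition in networks of active rotators. Pietras and Montbrió [14] found the same effect for QIF neurons with gap junctions, whereas for inhibitory chemical coupling they reported mainly quantitative differences. The work closest to ours is that of Pyragas and Pyragas [15], who found limit cycles and chaos numerically for instantaneous synapses and a *bimodal* distribution. They contrast this with the unimodal case, where no oscillations had been detected [6, 10]. Is it then unimodality that prevents oscillations, or is it the Lorentzian itself?

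To decide this, we study the original model of [10],
$$\dot V_j=V_j^2+\bar\eta+\Delta\xi_j+Jr(t),\tag{1.1}$$
where $V_j$ is reset from $+\infty$ to $-\infty$ at each spike and $r$ is the population firing rate. The $\xi_j$ have probability density $g$, and $\Delta>0$ sets the degree of heterogeneity. We work with infinitely many neurons on the Ott–Antonsen manifold. There, the voltages of the neurons with a given $\xi$ have a Lorentzian distribution with half-width $\operatorname{Re}w(t;\xi)$ and center $\operatorname{Im}w(t;\xi)$. This ansatz is exact for every $g$; see [2] for its geometric origin. It leads to the **mean-field equation** [10, 14]
$$\partial_tw=i\,[\bar\eta+\Delta\xi+Jr-w^2],\qquad \pi r=\operatorname{Re}\langle w\rangle,\qquad \langle h\rangle=\lim_{\epsilon\downarrow0}\int_{\mathbb R}h(\xi-i\epsilon)g(\xi)\,d\xi .\tag{1.2}$$
As usual, $w(t;\cdot)$ is holomorphic in the lower half-plane $\mathbb C_-$, with $\operatorname{Re}w>0$. The limit in (1.2) accounts for phase-locked neurons, whose rate is a train of $\delta$-peaks. Writing $[\xi]=1+|\xi|$, we average functions that satisfy
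$$|h(\xi)|\le C\,(1+|\operatorname{Im}\xi|^{-2})\,[\xi]^{1/2}.\tag{1.3}$$
Periodic solutions satisfy this bound automatically (Section 3.1).

We use two classes of heterogeneity.

- A density $g$ is **admissible** if it is positive and smooth, and $|g^{(k)}(\xi)|\le C_k[\xi]^{-p-k}$ for some $p>3/2$ and all $k\ge0$. The exponent $3/2$ is the threshold for a finite stationary firing rate.
- An admissible $g$ is **light-tailed analytic** if it has mean zero and one of the following holds. Either it is a rational function of order $O(\xi^{-4})$, or it extends holomorphically to a region $|\operatorname{Im}\xi|<b_0(1+|\operatorname{Re}\xi|)$ in which it decays faster than every power.

The second class contains the Gaussian. It also contains, for integers $n\ge2$, the $q$-Gaussians $G_n\propto(1+\xi^2)^{-n}$ and the rational distributions $Q_n\propto(1+\xi^{2n})^{-1}$ studied in [14, 16].

**Remark 1.1.** Equation (1.2) is invariant under $(t,w,\bar\eta,J,\Delta)\mapsto(t/\lambda,\lambda w,\lambda^2\bar\eta,\lambda J,\lambda^2\Delta)$ with $\lambda>0$. For $\bar\eta<0$, only the ratios $J/\sqrt{|\bar\eta|}$ and $\Delta/|\bar\eta|$ matter.

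Our first result is that *an even admissible density excludes collective oscillations for all parameter values if and only if it is Lorentzian* (Theorem 4.1 and Corollary 4.2). The second is that every light-tailed analytic density sustains oscillations from an open set of initial states. For the Gaussian, $G_n$ and $Q_n$ with $n\ge 2$, there is an exponentially stable limit cycle (Theorem 4.3). All these oscillations are found for $\bar\eta<0$, small $\Delta/|\bar\eta|$, and $J/\sqrt{|\bar\eta|}$ slightly above $3\pi/\sqrt2$.

In Section 2, we associate with $g$ an effective Lorentzian width. In Section 3, we analyze a resonance of identical neurons. In Section 4, we show that the slope of the effective width controls the energy balance at this resonance, and we prove the two theorems. Section 5 discusses their scope.

## 2. Mean-field theory for general heterogeneity

### 2.1. Population averages

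The residue theorem moves averages to the poles of $g$. For a general $g$, an almost analytic extension in the sense of Helffer and Sjöstrand (see [3]) does the same job. Put $\Lambda(\xi)=[\xi]/|\operatorname{Im}\xi|$.

**Lemma 2.1.** *For admissible $g$, there is a complex measure $\mu$ on $\mathbb C_-$ with $\int\Lambda^5[\xi]^{1/2}\,d|\mu|<\infty$ such that $\langle h\rangle=\int h\,d\mu$ for all holomorphic $h$ satisfying (1.3). If $g$ is light-tailed analytic, $\mu$ can be chosen on a curve $\mathcal C\subset\{\operatorname{Im}\xi\le-b[\xi]\}$, $b>0$, with all moments of $|\mu|$ finite and $\int\xi\,d\mu=0$.*

*Proof.* Let $\chi$ be a smooth cutoff supported in $[-1,1]$ and equal to one near zero. For $\xi=\xi_1+i\xi_2$, set
$$\tilde g(\xi)=\chi\Big(\xi_2\big/\sqrt{1+\xi_1^2}\Big)\sum_{k=0}^5g^{(k)}(\xi_1)\frac{(i\xi_2)^k}{k!}.$$
Then $|\bar\partial\tilde g|\le C[\xi]^{-p-1}\Lambda^{-5}$, so $d\mu=-2i\,\bar\partial\tilde g\,d\xi_1d\xi_2$ has the required integrability. Apply Stokes' theorem to $h(\xi-i\epsilon)\tilde g(\xi)$ on $\mathbb C_-$, and let $\epsilon\downarrow0$ by dominated convergence.

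In the analytic case, take $d\mu=g(\xi)\,d\xi$ on $\mathcal C$ and use Cauchy's theorem. For rational $g$, the curve $\mathcal C$ is a clockwise circle in $\mathbb C_-$ around the poles. Otherwise it is the curve $\xi_2=-\frac{b_0}{2}(1+|\xi_1|)$. ∎

From now on, $\langle h\rangle$ stands for $\int h\,d\mu$.

### 2.2. The effective Lorentzian width

The Cauchy transform $S(z)=\langle(\xi-z)^{-1}\rangle$ is holomorphic in the upper half-plane and smooth up to the real axis. Its imaginary part is positive and equals $\pi g(z)$ for real $z$. For such $z$, we define
$$c(z)=z+\frac1{S(z)},\qquad \Gamma(z)=-\operatorname{Im}c(z)=\frac{\pi g(z)}{|S(z)|^2}>0.\tag{2.1}$$
Since $S(z)=1/(c(z)-z)$, the number $c(z)$ is the pole of the Lorentzian whose Cauchy transform agrees with that of $g$ at $z$. We call $\Gamma$ the **effective Lorentzian width**. The same construction underlies the coherent potential approximation for disordered solids [17].

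The function $u^z(\xi)=(\xi-c(z))/(\xi-z)$ will describe the resonant response of the neurons. From $u^z=1-[S(z)(\xi-z)]^{-1}$ we get $\langle u^z\rangle=0$ and $\langle(u^z)^2\rangle=S'/S^2-1=-c'(z)$. Hence
$$\langle u^z\rangle=0,\qquad \operatorname{Im}\langle(u^z)^2\rangle=\Gamma'(z).\tag{2.2}$$

### 2.3. The case of Lorentzian heterogeneity

**Proposition 2.2.** *Let $g$ be admissible. Then $\Gamma$ is constant if and only if $g$ is Lorentzian. Moreover, $\Gamma'$ takes both signs if $g$ is even and not Lorentzian, and also if $g$ has a finite first absolute moment.*

*Proof.* For a Lorentzian, $c(z)$ is its pole, so $\Gamma$ is constant. In general, $-1/S$ maps the upper half-plane to itself and is continuous up to $\mathbb R$, where its imaginary part is $\Gamma$. Also $-1/S(iy)\sim iy$ as $y\to\infty$. The Herglotz representation therefore reads
$$\operatorname{Im}[-1/S(x+iy)]=y+(P_y*\Gamma)(x),$$
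where $P_y$ is the Poisson kernel. If $\Gamma$ is constant, then $-1/S=z-\xi_0+i\Gamma$ with real $\xi_0$, and $g$ is Lorentzian.

For even $g$, the function $\Gamma$ is even, so it is monotone only if it is constant. If $g$ has a finite mean $\xi_0$, then $-1/S(iy)=iy-\xi_0+o(1)$, so $(P_y*\Gamma)(0)\to0$. A monotone $\Gamma$ would instead give $(P_y*\Gamma)(0)\ge\Gamma(0)/2$. ∎

For the standard Lorentzian, $\langle w\rangle=w(t;-i)=\pi r+iv$, and (1.2) reduces to the firing rate equations [10]
$$\dot r=\Delta/\pi+2rv,\qquad \dot v=v^2-\pi^2r^2+\bar\eta+Jr .\tag{2.3}$$
After multiplication by $r^{-2}$, this vector field has divergence $-2\Delta/(\pi r^3)<0$. By Dulac's criterion, there are no periodic orbits with $r>0$. This argument is known; see, e.g., [1].

### 2.4. Gaussian, $q$-Gaussian and rational distributions

**Proposition 2.3.** *The width $\Gamma$ has a nondegenerate local maximum at $z=0$ for the Gaussian, for $G_n$ and $Q_n$ with $n\ge2$, and for $g_\delta\propto[(1+\xi^2)(1+\delta^2\xi^2)]^{-1}$ with $\delta>0$.*

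*Proof.* For even $g$ we have $\operatorname{Re}S(z)=-m_0z+O(z^3)$, with $m_0=-\int g'(\xi)\xi^{-1}d\xi$. By (2.1), $\Gamma''(0)<0$ is equivalent to
$$2m_0^2>-\pi^2g(0)g''(0).$$
This condition does not depend on the normalization or the width of $g$.

For $e^{-\xi^2/2}$ it reads $4\pi>\pi^2$. For $Q_n$ it holds because $g''(0)=0$ and $m_0>0$. For $G_n$ it reads $4nj_n^2>\pi^2$, where $j_n=\int(1+\xi^2)^{-n-1}d\xi$. Equality holds at $n=1$, and the step from $n$ to $n+1$ multiplies the left-hand side by $(2n+1)^2/(4n(n+1))>1$. For $g_\delta$, the residue theorem gives $c(z)=\delta^{-1}/(z+i(1+\delta^{-1}))$, so $\Gamma$ is proportional to $1/(z^2+(1+\delta^{-1})^2)$. ∎

The densities $g_\delta$ are unimodal and converge to a Lorentzian in $L^1$ as $\delta\to0$.

## 3. Collective dynamics near a resonance

### 3.1. A comparison principle

For points $w_1,w_2$ in the right half-plane with real parts $x_1,x_2$, put $D(w_1,w_2)=|w_1-w_2|/\sqrt{x_1x_2}$. Then $D=2\sinh(\mathrm{dist}/2)$, where $\mathrm{dist}$ is the hyperbolic distance. The definition implies
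$$|w_1|\le(1+D)^2|w_2|,\qquad x_1\ge(1+D)^{-2}x_2.\tag{3.1}$$

**Lemma 3.1.** *Let $w_j'=i(I_j-w_j^2)-\nu_jw_j$ for $j=1,2$, with continuous coefficients, $\gamma_j=-\operatorname{Im}I_j>0$ and $\nu_1\ge\nu_2\ge0$. Then solutions in the right half-plane satisfy*
$$\sqrt{x_1x_2}\,D'\le|I_1-I_2|+(\nu_1-\nu_2)|w_2|-\sqrt{\gamma_1\gamma_2}\,D.\tag{3.2}$$

*Proof.* We have $x_j'=(2\operatorname{Im}w_j-\nu_j)x_j+\gamma_j$ and
$$(w_1-w_2)'=-[i(w_1+w_2)+\nu_1](w_1-w_2)+i(I_1-I_2)-(\nu_1-\nu_2)w_2 .$$
The terms $\operatorname{Im}w_j$ cancel in $D'$. We drop the term $-(\nu_1-\nu_2)D/2$ and use $\gamma_1/x_1+\gamma_2/x_2\ge2\sqrt{\gamma_1\gamma_2/(x_1x_2)}$. ∎

Take for $w_2$ the constant solution $w_*=\sqrt{1+\Delta\xi}$, with $\nu_2=0$. By (3.2), a sufficiently large closed hyperbolic disc around $w_*$ is forward invariant on a given interval $[0,\Theta]$. It therefore contains a solution with $w_1(\Theta)=w_1(0)$.

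By (3.2) again, this solution is unique in the right half-plane and is the limit of the iterates of the time-$\Theta$ map. Hence it depends continuously on the coefficients and holomorphically on holomorphic parameters; compare [8]. For a periodic solution of (1.2), we obtain $D(w,w_*)\le C/(\Delta|\operatorname{Im}\xi|)$, which proves (1.3).

### 3.2. A moving frame

We use a Möbius change of variables, as in Watanabe–Strogatz theory [19] and its perturbative extension [18]. Set $K=J/\pi$. Let $c=c_1+ic_2$ be any complex function of time, and let $x+iy$ solve (1.2) with $\xi$ replaced by $c$. Write
$$w=iy+x\omega,\qquad \omega=\frac{1+\zeta}{1-\zeta},\qquad d\theta=x\,dt,\qquad f=\operatorname{Re}\langle\omega-1\rangle ,$$
so that $\pi r=x(1+f)$. With $'=d/d\theta$, direct substitution turns (1.2) into
$$x'=2y-\frac{\Delta c_2}{x},\qquad y'=\frac{\bar\eta+y^2}{x}+K-x+\frac{\Delta c_1}{x}+Kf,\tag{3.3}$$
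$$\omega'=i\Big[1+\frac{\Delta(\xi-c_1)}{x^2}-\omega^2\Big]+\frac{\Delta c_2}{x^2}\,\omega .\tag{3.4}$$
In terms of $\zeta$, the last equation reads
$$\zeta'=-2i\zeta+\frac{i\Delta}{2x^2}\big[\xi-c-2(\xi-c_1)\zeta+(\xi-\bar c)\zeta^2\big].\tag{3.5}$$
Conversely, every solution of (3.3)–(3.4) with $x>0$ gives a solution of (1.2), whatever the choice of $c$.

### 3.3. Identical neurons

By Remark 1.1 we may normalize $\bar\eta=1-K$, with $K$ near $3/2$. For $\Delta=0$ and $f=0$, system (3.3) conserves the energy
$$H=\frac{x^2+y^2+\bar\eta}{x}-K\log x .$$
It has a center at $(1,0)$ with frequency $\sqrt{4-2K}$. At $K=3/2$ this frequency is one, while $\zeta$ rotates with frequency two. The neurons then fire twice per population cycle.

**Lemma 3.2.** *There is an analytic function $K(a)=\frac32-\frac9{16}a^2+O(a^3)$ such that, for $K=K(a)$, the orbit $(x_a,y_a)$ through $(1+a,0)$ has period $2\pi$. For bounded $s$, the orbit through $(1+a+a^3s,0)$ has period $2\pi+\frac{9\pi}4a^4s+O(a^5)$. Moreover, in every $C^k$ norm,*
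$$\log x_a=\text{const}+(a+O(a^2))\cos\theta+O(a^3)\cos3\theta+\frac{a^4}{160}\cos4\theta+O(a^5).\tag{3.6}$$
*Up to $O(a^3)$, the coefficients of $e^{2i\theta}$ in $x_a^{-2}$, $x_a'/x_a^2$ and $x_a''/x_a^2$ are $a^2/2$, $-ia^2/4$ and $0$, respectively.*

*Proof.* Eliminating $y$ with the help of $H$ gives
$$x''+4x-2K\log x=2H+2K.\tag{3.7}$$
For $K=3/2$ and the orbit through $(1+A,0)$, the deviation $X=x-1$ thus satisfies
$$X''+X+\tfrac32X^2-X^3+O(X^4)=A^2/2+O(A^3).$$
The classical frequency shift of this anharmonic oscillator is $(-\frac38-\frac{15}{16})A^2$, and the constant on the right adds $\frac34A^2$. The frequency, which is analytic in $(A,K)$, is therefore
$$\sqrt{4-2K}-\tfrac9{16}A^2+O\big(|A|^3+A^2|K-\tfrac32|\big).$$
The implicit function theorem gives the first two claims.

The function $x_a$ is even in $\theta$ and analytic in $a$. By induction in (3.7), its $k$th Taylor coefficient in $a$ is a trigonometric polynomial of degree at most $k$. Let $X_k(a/2)^k$ and $L_k(a/2)^k$ be the leading terms of the coefficients of $e^{ik\theta}$ in $x_a$ and $\log x_a$. Then $X_1=L_1=1$ and, as formal power series,
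$$(4-k^2)X_k=3L_k,\qquad 1+\sum_{k\ge1} X_kZ^k=\exp\sum_{k\ge1} L_kZ^k .$$
We solve these relations in turn:

- For $k=2$, we get $L_2=0$ and $X_2=\frac12$. By (3.7), the second harmonic of $\log x_a$ vanishes exactly.
- For $k=3$, we have $X_3=L_3+\frac16$, so $L_3=-\frac5{48}$.
- For $k=4$, we have $X_4=L_4+L_3+\frac1{24}=L_4-\frac1{16}$, so $L_4=\frac1{20}$.

This proves (3.6). The last claim follows by inserting $x_a=1+Z+Z^2/2+\cdots$ with $Z=\frac a2e^{i\theta}$. ∎

From now on, $a>0$ is small, $K=K(a)$ and $\bar\eta=1-K(a)$. In scale-free terms,
$$\frac{J}{\sqrt{|\bar\eta|}}=\frac{3\pi}{\sqrt2}(1+\varepsilon),\qquad \varepsilon=\tfrac3{16}a^2+O(a^3).\tag{3.8}$$

### 3.4. Energy balance

Heterogeneity will act on the resonant orbit mainly through a fourth harmonic in $f$. We therefore consider
$$x'=2y+F_1,\qquad y'=\frac{\bar\eta+y^2}{x}+K-x+2Ka^4\operatorname{Re}(Ye^{-4i\theta})+F_2,\tag{3.9}$$
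with a constant $Y\in\mathbb C$ and a continuous remainder $F=(F_1,F_2)$ on $[0,7]$. The work done by the remainder is
$$\mathcal E[F]=\int_0^{2\pi}\nabla H(x_a,y_a)\cdot F\,d\theta=\int_0^{2\pi}\Big(F_2\frac{x_a'}{x_a}-F_1\frac{x_a''}{2x_a}\Big)d\theta .$$
Two kinds of terms contribute only $O(a^9)$ to $\mathcal E$. The first is any term of size $O(a^8)$. The second, by (3.6), is any $\pi$-periodic term of size $O(a^6)$ in $F_2$.

**Lemma 3.3.** *Let $s$ and $Y$ be bounded, $F=O(a^6)$ and $\mathcal E[F]=O(a^9)$. The solution of (3.9) starting at $(1+a+a^3s,0)$ stays within $O(a^3)$ of $(x_a,y_a)$ on $[0,7]$. It returns transversally to $\{y=0,\ x>1\}$ at a time $\hat\Theta$ and a point $x=1+a+a^3\hat s$, where*
$$\hat\Theta=2\pi+\tfrac{9\pi}4a^4s+O(a^5),\qquad \hat s=s-\tfrac{3\pi}{20}a^4\operatorname{Im}Y+O(a^5).\tag{3.10}$$

*Proof.* The first claim follows from Gronwall's inequality. Let $\mathcal O$ be the unforced orbit with the same initial point. The total forcing is $O(a^4)$, so the solution equals $\mathcal O$ plus the linear response, up to $O(a^8)$.

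The linearization along $\mathcal O$ has the matrix $M_0+aM_1(\theta)+O(a^2)$. Here $M_0$ generates a rotation of frequency one, and $M_1$ contains only first harmonics. Up to $O(a^2)$, the propagators from $0$ to $\theta$ and from $\theta$ to $2\pi$ are therefore trigonometric polynomials of degree at most two. These are orthogonal to $e^{\pm4i\theta}$, so the linear response at $\theta=2\pi$ is only $O(a^6)$. Since $y'=-a/2+O(a^2)$ near the section, the return time differs from the period of $\mathcal O$ by $O(a^5)$. Lemma 3.2 now gives $\hat\Theta$.

Next, expand $H$ at the point $\mathcal O(2\pi)$, where $\nabla H=O(a)$. Because the unforced flow conserves $H$, the energy gained on $[0,2\pi]$ is the integral of $\nabla H(\mathcal O)$ against the forcing, up to $O(a^9)$. The difference $\nabla H(\mathcal O)-\nabla H(x_a,y_a)$ is $a^3$ times a bounded trigonometric polynomial of degree at most two, plus $O(a^5)$. So replacing $\mathcal O$ by $(x_a,y_a)$ costs $O(a^9)$. The interval between $2\pi$ and $\hat\Theta$ also contributes $O(a^9)$. By (3.6), the energy gained in one return is
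$$2Ka^4\int_0^{2\pi}\operatorname{Re}(Ye^{-4i\theta})(\log x_a)'\,d\theta+O(a^9)=-\tfrac{3\pi}{40}a^8\operatorname{Im}Y+O(a^9).$$
On the section, $\partial_xH=\frac a2(1+O(a))$, which gives $\hat s$. ∎

## 4. Collective oscillations for non-Lorentzian heterogeneity

Throughout this section,
$$\bar\eta<0,\qquad J=\frac{3\pi}{\sqrt2}(1+\varepsilon)\sqrt{|\bar\eta|},\qquad r_0=\frac{\sqrt{2|\bar\eta|}}{\pi}.\tag{4.1}$$
By (3.8), a cycle with $\pi r=x_a+O(a^2)$ reads, in the original units,
$$r(t)=r_0\Big[1+4\sqrt{\varepsilon/3}\,\cos(2\pi t/T)+O(\varepsilon)\Big],\qquad T=\frac2{r_0}\,(1+O(\varepsilon)).\tag{4.2}$$

### 4.1. Existence of periodic solutions

**Theorem 4.1.** *Let $g$ be admissible, and suppose that $\Gamma'$ takes both signs. For every sufficiently small $\varepsilon>0$, there is $\Delta_0(\varepsilon)>0$ with the following property. For the parameters (4.1) and all $0<\Delta<\Delta_0(\varepsilon)|\bar\eta|$, equation (1.2) has a periodic solution of the form (4.2).*

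By Proposition 2.2, the theorem applies to every admissible density with a finite mean and to every even admissible density that is not Lorentzian. Together with Dulac's criterion for (2.3), this proves the following.

**Corollary 4.2.** *Let $g$ be even and admissible. Equation (1.2) has a periodic solution with nonconstant firing rate for some $\bar\eta$, $J$ and $\Delta>0$ if and only if $g$ is not Lorentzian.*

*Proof of Theorem 4.1.* Choose $z_-<z_+$ with $\Gamma'(z_-)\Gamma'(z_+)<0$. We fix a small $a$ and then let $\Delta$ be small. Constants in $O(a^k)$ do not depend on $a$ or $\Delta$. We apply Schauder's theorem on the closed convex set
$$\mathcal K=\big\{(x,s,z):\ x\in C[0,7],\ \|x-x_a\|_\infty\le a^{5/2},\ |s|\le1,\ z_-\le z\le z_+\big\}.$$

*Step 1: the response of the neurons.* Given $(x,s,z)\in\mathcal K$, choose the constant $c=c(z)$ in the moving frame. Put
$$\alpha=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{x^2},\qquad \beta=\frac1{4\pi\alpha}\int_0^{2\pi}\frac{e^{2i\theta}}{x^2}\,d\theta,\qquad \Theta=2\pi+\pi\Delta\alpha(c_1-z).$$
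By Lemma 3.2, $\beta=a^2/4+O(a^{5/2})$.

Since $c_2=-\Gamma(z)<0$, Section 3.1 applies to (3.4). It provides a unique solution $\omega(\theta;\xi)$ in the right half-plane with $\omega(\Theta)=\omega(0)$. In the comparison with $w_*$, the first two terms on the right of (3.2) are at most $C\Delta[\xi]$, while $\sqrt{\gamma_1\gamma_2}\ge\Delta|\operatorname{Im}\xi|/C$. The factors $\Delta$ cancel. Thus, on $[0,7]$ and uniformly in small $\Delta$,
$$D(\omega,w_*)\le C\Lambda,\qquad |\omega|\le C\Lambda^2(1+\Delta|\xi|)^{1/2}.\tag{4.3}$$
By Lemma 2.1 and dominated convergence, $f=\operatorname{Re}\langle\omega-1\rangle\in C[0,7]$ is well defined and depends continuously on $(x,z)$.

*Step 2: the limit of weak heterogeneity.* Choose a compact set in $\mathbb C_-$ outside of which $\int\Lambda^5[\xi]^{1/2}d|\mu|\le a^8$. On this set, the following $O(\Delta)$ terms are uniform in $\xi$ and over $\mathcal K$, for fixed $a$.

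With $U=\zeta(0)$, equation (3.5) gives $\zeta=Ue^{-2i\theta}+O(\Delta)$. Inserting this back into (3.5) and expanding $\zeta(\Theta)=\zeta(0)$ to first order in $\Delta$ yields
$$\beta(\xi-c)-(\xi-z)U+\bar\beta(\xi-\bar c)U^2=O(\Delta).$$
Both $|\xi-c|$ and $|\xi-\bar c|$ are at most $C\Lambda|\xi-z|$, and $|U|<1$. For small $\Delta$, we first get $U=O(a^2\Lambda)$ and then $U=\beta u^z+O(a^6\Lambda^3)$.

Now use the identity $\omega-1=2\zeta+2\zeta^2+\zeta^3(1+\omega)$ together with (4.3). This gives
$$\omega-1=2\beta u^ze^{-2i\theta}+2\beta^2(u^z)^2e^{-4i\theta}+\omega_1+O(\Delta),$$
where $\omega_1$ is $\pi$-periodic and of size $O(a^6\Lambda^5)$. The first term averages to zero by (2.2), and the complement of the compact set contributes $O(a^8)$. Hence, for small $\Delta$,
$$f=2a^4\operatorname{Re}(Ye^{-4i\theta})+f_1+O(a^8),\qquad Y=\frac{\beta^2}{a^4}\langle(u^z)^2\rangle,$$
with a $\pi$-periodic $f_1=O(a^6)$. By (2.2), $\operatorname{Im}Y=\Gamma'(z)/16+O(a^{1/2})$.

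*Step 3: self-consistency.* Solve (3.3) with this $f$ and $c$, starting from $(1+a+a^3s,0)$, and call the solution $(\hat x,\hat y)$. For $\Delta\le a^8$, Lemma 3.3 applies. It gives $\|\hat x-x_a\|_\infty=O(a^3)$ and
$$\hat\Theta-\Theta=\tfrac{9\pi}4a^4s+O(a^5),\qquad \hat s-s=-\tfrac{3\pi}{320}a^4\,\Gamma'(z)+O(a^{9/2}).\tag{4.4}$$
Consider the map
$$(x,s,z)\mapsto\big(\hat x,\ s-(\hat\Theta-\Theta),\ z\pm(\hat s-s)\big),$$
followed by the nearest-point projection of the last two components onto their intervals. We choose the sign so that the correction to $z$ points into the interval at both ends, which is possible by (4.4). The correction to $s$ also points inward at $s=\pm1$.

This map sends $\mathcal K$ continuously into itself. It is compact because $\hat x$ is bounded in $C^1$. So it has a fixed point, at which $s$ and $z$ must be interior points of their intervals. Thus $\hat x=x$, $\hat\Theta=\Theta$ and $\hat s=s$.

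The triple $(x,\hat y,\omega)$ therefore extends to a $\Theta$-periodic solution of (3.3)–(3.4). The corresponding $w$ is holomorphic in $\xi$, satisfies (1.3) by Section 3.1, and solves (1.2). Its firing rate is $\pi r=x(1+f)=x_a+O(a^3)$. ∎

### 4.2. Stability

For light-tailed analytic $g$, equation (1.2) closes on the curve $\mathcal C$ of Lemma 2.1. We measure the distance between two states by the supremum over $\mathcal C$ of their hyperbolic distance. By Lemma 3.1, weak transient stimuli produce small perturbations in this sense.

**Theorem 4.3.** *Let $g$ be light-tailed analytic. Consider the parameters (4.1) with $\Delta=B\varepsilon^2|\bar\eta|$. In each of the following statements, $B$ is any sufficiently large constant, and $\varepsilon>0$ is sufficiently small depending on $B$.*

*(a) There is a nonempty open set of initial states from which the firing rate performs an infinite sequence of cycles of the form (4.2).*

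*(b) Each local maximum $z_0$ of $\Gamma$ with $\Gamma''(z_0)<0$ yields a periodic solution of the form (4.2) that is orbitally stable. The firing rates of nearby solutions converge exponentially to time shifts of its firing rate. If $g$ is rational, this solution is an asymptotically stable limit cycle of the exact finite-dimensional firing rate equations.*

*In particular, (b) applies to the Gaussian, to $G_n$ and $Q_n$ for all integers $n\ge2$, and to $g_\delta$ for all $\delta>0$.*

*Proof.* In our normalization, $\Delta=\sigma a^4$ with $\sigma=\frac{9B}{512}(1+O(a))$. All estimates as $a\to0$ are uniform for $\sigma$ in compact subsets of $(0,\infty)$. We write $O(a^\infty)$ for terms smaller than every power of $a$.

Since $\langle\xi\rangle=0$, we have $zS(z)+1=z^{-1}\langle\xi^2/(\xi-z)\rangle=O(z^{-2})$ for real $z$. Hence $\Gamma(z)\to0$ as $z\to\pm\infty$, and there are $z_-<z_+$ with $\Gamma'(z_-)>0>\Gamma'(z_+)$. In case (b), we choose them close to $z_0$, so that $\Gamma''<0$ on $[z_-,z_+]$.

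*Step 1: truncation and choice of frame.* Let $\mathcal C_R=\{\xi\in\mathcal C:|\xi|\le R\}$, where $R$ will be a small positive power of $1/a$. Restrict $\mu$ to $\mathcal C_R$, and add two atoms at fixed points of $\mathcal C$ to restore total mass one and mean zero. The resulting measure $\mu_R$ satisfies $\int[\xi]^k\,d|\mu-\mu_R|=O(a^\infty)$ for every $k$. The neglected part of $\pi r$ is
$$\varphi=\operatorname{Re}\int w\,d(\mu-\mu_R).$$
For rational $g$, it vanishes once $R$ is large.

Until Step 5 we set $\varphi=0$, and we define $\langle\cdot\rangle$, $S$, $u^z$ and $\Gamma=-\operatorname{Im}(1/S)$ with $\mu_R$. Then (2.2) remains valid, and $\Gamma$ changes only by $o(1)$ in $C^2[z_-,z_+]$.

We fix the moving frame by the condition $\langle\zeta\rangle=0$. By the implicit function theorem, this determines $x+iy$ for states close to a constant on $\mathcal C_R$. By (3.5), the condition is preserved if $c$ is chosen according to
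$$c+\bar c\,\langle\zeta^2\rangle=\langle\xi(1-\zeta)^2\rangle .\tag{4.5}$$
Equations (3.3), (3.5) and (4.5) form a smooth differential equation on a neighborhood of $(1,0,0)$ in $\mathbb R^2\times E$, where $E=\{v\in C(\mathcal C_R):\langle v\rangle=0\}$. On $E$, define the operator
$$\mathcal Mv=-i(\xi v-\langle\xi v\rangle).$$

*Step 2: the return map.* On the section $\{y=0,\ x>1\}$, we use the coordinates $(z,u)\in\mathbb R\times E$ given by
$$x=1+a+a^3s,\qquad s=-\tfrac{4\sigma}9z,\qquad \zeta=U_0=\tfrac{a^2}4u .$$
Put $\tau=2\pi\Delta$ and $\kappa=27/(2560\sigma^2)$. We claim that the return map is
$$\hat z=z+\tau\big[\kappa\operatorname{Im}\langle u^2\rangle+o(1)\big],\qquad \hat u=u+\tau\big[i\xi+(\mathcal M+iz)u+o(1)\big],\tag{4.6}$$
where $o(1)\to0$ in $C^1$ on bounded sets as $a\to0$.

We first compute with $R$ fixed. On $[0,7]$ we have $\zeta=O(a^2)$, $f=O(a^4)$, $x=x_a+O(a^3)$ and $c=-2\langle\xi\zeta\rangle+O(a^4)$. Integrating (3.5) gives
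$$e^{2i\theta}\zeta=U_0+\frac{i\Delta\xi}2\int_0^\theta\frac{e^{2i\vartheta}}{x_a^2}\,d\vartheta+\Delta\theta\,\mathcal MU_0+O(a^7).\tag{4.7}$$
Since $x_a^{-2}=1-2a\cos\theta+O(a^2)$, it follows that
$$\zeta=U_0e^{-2i\theta}+\Delta\xi\Big(\tfrac14-\tfrac a6e^{i\theta}-\tfrac a2e^{-i\theta}+\rho\, e^{-2i\theta}\Big)+O(a^6),$$
with a bounded constant $\rho$. Set $m=\langle\xi U_0\rangle=O(a^2)$ and $Y=\langle u^2\rangle/16$. Then $c=-2me^{-2i\theta}+O(a^4)$ and
$$f=2a^4\operatorname{Re}(Ye^{-4i\theta})-2\Delta a\operatorname{Re}\big[m\big(\tfrac13e^{-i\theta}+e^{-3i\theta}\big)\big]+f_1+O(a^8),$$
with a $\pi$-periodic $f_1=O(a^6)$.

Thus (3.3) has the form (3.9) with $F=O(a^6)$. Two terms contribute to $\mathcal E[F]$ at order $a^8$. By (3.6), the middle term of $f$ contributes $\pi\Delta a^2\operatorname{Im}m+O(a^9)$. By the last claim of Lemma 3.2, the terms containing $c$ contribute
$$\Delta\int_0^{2\pi}\frac{c_1x_a'+c_2x_a''/2}{x_a^2}\,d\theta=-\pi\Delta a^2\operatorname{Im}m+O(a^9).$$
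The two contributions cancel, so Lemma 3.3 applies. It gives the formula for $\hat z$ with error $O(a^5)$, and also $\hat\Theta=2\pi-\pi\Delta z+O(a^5)$. Evaluating (4.7) at $\hat\Theta$, where the integral equals $\pi a^2+O(a^3)$, gives the formula for $\hat u$ with error $O(a^5)$.

It remains to control derivatives and the dependence on $R$. In the variables $(x-1)/a$, $y/a$ and $\zeta/a^2$, the system is smooth in the state and in $a$, including $a=0$, and the section is transversal. For $aR\le1$, its linearization in the state is bounded uniformly in $R$, and its derivatives of any fixed order are $O(R)$. So the derivatives of the return map of any fixed order are bounded by a power of $R$. The computation above identifies the Taylor coefficients in $a$. Taylor's theorem then bounds both errors by $Ca^5R^{N_0}$ in $C^1$, for an absolute constant $N_0\ge1$. We take $R=a^{-1/(2N_0)}$, which proves (4.6).

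*Step 3: decay of $e^{t\mathcal M}$.* With $z=i\lambda$, the resolvent is
$$(\lambda-\mathcal M)^{-1}h=\frac{-i}{\xi-z}\Big(h-\frac1{S(z)}\Big\langle\frac h{\xi-z}\Big\rangle\Big).$$
Consider the region $\operatorname{Im}z\ge-b_1[z]$, with $b_1>0$ small. There, $|\xi-z|\ge([\xi]+|z|)/C$ for $\xi\in\mathcal C$, and hence $|zS(z)+1|\le C/[z]$. The untruncated $S$ has no zeros in the closed upper half-plane. After decreasing $b_1$, we therefore have $|S(z)|\ge1/(C[z])$ in the whole region, for all large $R$.

It follows that $\|(\lambda-\mathcal M)^{-1}\|\le C/[\lambda]$ for $\operatorname{Re}\lambda\ge-b_1[\lambda]$. The Dunford integral gives $\|e^{t\mathcal M}\|\le Ce^{-2b_2t}$, with $C$ and $b_2>0$ independent of $R$ and $\sigma$. In the uniformly equivalent norm $\|v\|_*=\sup_{t\ge0}e^{2b_2t}\|e^{t\mathcal M}v\|$, we obtain
$$\|1+\tau(\mathcal M+iz)\|_*\le e^{-2b_2\tau}+O(\tau^2R^2)\le1-b_2\tau,\qquad z\in[z_-,z_+].\tag{4.8}$$

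*Step 4: trapping and contraction.* Write $u=u^z+v$. Since $\langle\xi u^z\rangle=-c(z)$, we have $i\xi+(\mathcal M+iz)u^z=0$. By (2.2), the map (4.6) becomes
$$\hat z=z+\tau[\kappa G+o(1)],\qquad \hat v=v+\tau\big[(\mathcal M+iz)v-\kappa G\,\partial_zu^z+o(1)\big],\tag{4.9}$$
where $G=\Gamma'(z)+\operatorname{Im}\langle2u^zv+v^2\rangle$. Take $\sigma$ large, so that $\kappa$ is small, and then take $a$ small. In this step, constants do not depend on $\kappa$. Let
$$\mathcal B=[z_-,z_+]\times\{\|v\|_*\le\sqrt\kappa\}.$$
On $\mathcal B$ we have $G=\Gamma'(z)+O(\sqrt\kappa)$, so $z$ moves inward near $z_\pm$. By (4.8), $\|\hat v\|_*\le(1-b_2\tau)\sqrt\kappa+C\kappa\tau$. Hence $\mathcal B$ is mapped into itself, with a margin proportional to $\tau$.

In case (b), $\partial_zG\le-b_3<0$ on $\mathcal B$. Up to terms $o(\tau)(|\delta z|+\|\delta v\|_*)$, the derivative of (4.9) satisfies
$$|\delta\hat z|\le(1-b_3\kappa\tau)|\delta z|+C\kappa\tau\|\delta v\|_*,$$
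$$\|\delta\hat v\|_*\le(1-b_2\tau+C\kappa\tau)\|\delta v\|_*+C\sqrt\kappa\,\tau|\delta z| .$$
So the return map contracts the convex set $\mathcal B$ by a factor $1-b_3\kappa\tau/2$ in the norm $|\delta z|+\kappa^{3/4}\|\delta v\|_*$.

*Step 5: restoring the tails.* Let $\mathcal W$ be the set of continuous states on $\mathcal C$ with $D(w,w_*)\le1/(b\Delta)$. By (3.2), it is strictly forward invariant as long as the input $I=\bar\eta+Jr$ satisfies $|I-1|\le1/2$. Along the orbits considered here, $I=1+O(a)$.

On $\mathcal C$ we have $1/C\le|w_*|\le C\operatorname{Re}w_*$. By (3.1), the states in $\mathcal W$ satisfy
$$\Delta^2|w_*|/C\le\operatorname{Re}w\le|w|\le C\Delta^{-2}|w_*|.$$
The hyperbolic distance between two of them is $O(|\log\Delta|)$. For two solutions in $\mathcal W$, inequality (3.2) therefore gives, at every $\xi\in\mathcal C$,
$$\tfrac{d}{dt}\mathrm{dist}(w,\tilde w)\le C\Delta^{-2}|I-\tilde I|-\Delta^4\,\mathrm{dist}(w,\tilde w).\tag{4.10}$$

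Equip $\mathcal W$ with the complete metric $d=\sup_{\mathcal C}[\xi]^{-1}\mathrm{dist}$. In this metric, solutions move with speed $O(\Delta^{-6})$, and both $\varphi$ and its Lipschitz constant are $O(a^\infty)$. The truncated system feels $\varphi$ only through an additional term $K\varphi/x$ in the equation for $y'$.

Over one return, the truncated variables, their derivatives with respect to the initial data, and the return time depend on $\varphi(\cdot)$ with Lipschitz constants polynomial in $1/a$. By (4.10), the same holds for the dependence of $w$ on $I(\cdot)$. The feedback through $\varphi$ thus has gain $O(a^\infty)$. By Picard iteration, the full system has a unique solution, and its return map differs from (4.9) by $O(a^\infty)$.

Let $\mathcal D$ be the set of $w\in\mathcal W$ whose restriction to $\mathcal C_R$ lies on the section with coordinates in $\mathcal B$. By Step 4, the full return map sends $\mathcal D$ into itself with a uniform margin. So all states in a neighborhood of fixed size around its image are trapped, and $\pi r=x_a+O(a^3)$ during each return. This neighborhood contains holomorphic states satisfying (1.3). Indeed, start from $w_*$ and drive it with the input of a trapped solution; by (4.10), the result approaches that solution uniformly on $\mathcal C$. This proves (a).

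In case (b), take two states in $\mathcal D$. Let $\ell$ be their distance in the norm of Step 4, and let $d$ be their distance in $\mathcal W$. The bounds above give, for some fixed $N_1$,
$$\hat\ell\le(1-b_3\kappa\tau/2)\,\ell+O(a^\infty)(\ell+d),\qquad \hat d\le(1-\Delta^4)\,d+a^{-N_1}\ell+O(a^\infty)\,d .$$
Hence the return map is a contraction of $\mathcal D$ in the complete metric $\ell+a^{N_1+5}d$. Its fixed point is a periodic solution on $\mathcal C$. By Section 3.1, it extends holomorphically to a periodic solution of (1.2) on $\mathbb C_-$.

The return times of nearby solutions converge geometrically. So their firing rates stay close to, and converge exponentially to, a time shift of the periodic one. By (4.10), the states do the same uniformly on $\mathcal C$.

Finally, let $g$ be rational. The variables of the firing rate equations are, up to constant factors, the values and derivatives of $w$ at the poles inside $\mathcal C$ [14, 16]. Every small perturbation of these variables is realized by adding a small polynomial to $w$ on the disc bounded by $\mathcal C$. The flow preserves holomorphy on this disc, so Cauchy's formula transfers the stability to these variables. The last sentence of the theorem follows from Proposition 2.3. ∎

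## 5. Discussion & conclusion

A single population of QIF neurons with Gaussian inputs can sustain a stable rhythm through instantaneous excitation alone. Neither synaptic kinetics nor a second peak in the distribution is required. Among even admissible densities, only the Lorentzian rules out oscillations, and the family $g_\delta$ shows that trimming its far tails already creates a stable limit cycle. The Lorentzian is thus exceptional even without the gap junctions considered in [14].

Equation (4.9) explains why. To leading order, $\bar\eta+\Delta z$ is the excitability of those neurons that fire exactly twice per cycle. Once the deviation $v$ has relaxed, $z$ drifts according to
$$\frac{dz}{d\theta}\approx\Delta\kappa\,\Gamma'(z).$$
The rhythm adjusts its amplitude, and with it its frequency, until the resonant neurons sit at a maximum of the effective Lorentzian width. For a Lorentzian this width is flat, so the resonant drift is absent and only the damping in (2.3) remains.

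Our theorems are asymptotic. They concern weak heterogeneity near one resonance, and they do not estimate how far the oscillatory region extends in parameter space. Stability is proved for infinitely many neurons within the Ott–Antonsen manifold, and only for light-tailed analytic densities. The uniform distribution is not admissible, although every $Q_n$ is. We also leave open the asymmetric densities with monotone $\Gamma$.

Lastly, the resonance used here requires excitation. For inhibitory coupling, the population frequency $\sqrt{4-2K}$ of identical neurons exceeds their firing frequency. Whether instantaneous inhibition excludes oscillations for every unimodal density, as the evidence discussed in [14] suggests for $G_n$ and $Q_n$, is not decided by our results.
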